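# A Simplex Strategy with Polynomially Many Key Column Replacements for Arbitrary Linking Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how often the simplex method must change the key columns of a block angular linear program. For bounded blocks with $n$ variables in all, a randomized pivoting strategy is shown to reach an optimum after an expected $O(\kappa n^2\log n)$ replacements, whatever the objective and the linking constraints. The number $\kappa$ is bounded in terms of the blocks alone, and $\kappa\le n$ when their extreme points are 0–1 vectors. If the feasible region is bounded and the path need not improve the objective, then $O(\kappa n\log(\kappa n))$ replacements suffice. The total number of pivots is not bounded by these results.

## I. Introduction

Generalized upper bounding (Dantzig and Van Slyke [6]) and basis factorization (Winkler [15]) divide a simplex basis into a subbasis for each block and a working basis for the linking rows. Birge [2] related this division to Dantzig-Wolfe decomposition by viewing each block subbasis as an extreme point of its block, the *key column*. While the key columns stay fixed, pivots only update the working basis. When one is replaced, the block factorization and the master columns derived from it must be rebuilt.

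Can the linking constraints force this to happen many times, even when the blocks are simple? We have not found this question in the literature, and bounds on the total number of pivots do not answer it. The quasi-polynomial diameter bound of Kalai and Kleitman [9] grows with the size of the whole program. The bound of Kitahara and Mizuno [11] is polynomial in that size and in the ratio between the largest and smallest positive components of basic feasible solutions. A single linking row can make this ratio arbitrarily large.

There are also reasons to expect many replacements. Black and Xue [5] constructed polytopes on which every parametric path from the worst vertex to the best is exponentially long. Black [4] constructed lattice polytopes in $[0,3]^{6d}$ on which the only improving path from a certain vertex makes one coordinate oscillate exponentially often.

In this paper, we show that the number of replacements can be controlled by the blocks alone. For bounded blocks with $n$ variables in all, we give a pivoting strategy that makes an expected $O(\kappa n^2\log n)$ replacements from any starting vertex, where $\kappa$ is the block parameter defined in (2). For $k$ blocks taken from a fixed finite list, this is $O(k^2\log k)$, for any number of linking rows and linking variables. On a bounded feasible region, paths that are allowed to worsen the objective need only $O(k\log k)$ replacements for such blocks. This last bound is within a logarithmic factor of the best possible.

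The strategy is the parametric method of Gass and Saaty [8], with an auxiliary objective that is raised at random when a key column is lost. The closest precedents we know concern lattice polytopes. Kelner and Nikolova [10] analyze parametric paths for randomly perturbed objectives, and Black [3] builds an auxiliary objective from the bounds reached on a half-integral polytope. Here the vertices of the feasible region may have arbitrary coordinates. Our proofs borrow the device of varying one random coefficient at a time (Mulmuley, Vazirani and Vazirani [14], Beier and Vöcking [1]), a counting idea modeled on Moser's entropy compression [13], and Doob's upcrossing argument [7].

The next section defines key columns and states the strategy. The two bounds are proved in Section III.

## II. Problem Definition

We consider the program

$$
\begin{aligned}
\min\quad & cx+\sum_{i=1}^k d^iy^i\\
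\text{s.t.}\quad & Ax+\sum_{i=1}^k T^iy^i=b,\qquad x\ge 0,\\
& y^i\in Y^i=\{y^i \mid W^iy^i=h^i,\ y^i\ge0\},\qquad i=1,\dots,k,
\end{aligned}
\tag{1}
$$

with $m_0$ linking rows. Write $z=(x,y^1,\dots,y^k)$, let $fz$ be the objective, and let $P$ be the feasible region. We assume that each $Y^i$ is bounded, that (1) has a finite optimum, and that a vertex of $P$ is given. Degeneracy is allowed.

The components of $y^1,\dots,y^k$ are the *block variables*, denoted $z_1,\dots,z_n$. For $a\in R^n$, we write $az=\sum_{j=1}^n a_jz_j$. The $j$th unit vector is $e_j$.

Delete any variable that vanishes on all of its block, and scale every other block variable so that its maximum over its block is one. Let $\sigma$ be the smallest positive component of an extreme point of any $Y^i$, and set

$$
r=\min\{m_0,\ \max_i\dim Y^i\},\qquad \kappa=\frac{r+1}{\sigma},\qquad \delta=\frac1\kappa .
\tag{2}
$$

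Then $1\le\kappa\le(1+\max_i\dim Y^i)/\sigma$, a bound that involves only the blocks.

A *key column* for block $i$ at $z$ is an extreme point $v$ of $Y^i$ such that $z_j>0$ whenever $v_j>0$. As $z$ moves from vertex to vertex, $v$ is kept until one of these variables becomes zero. The choice of a new key column for that block is then one *replacement*. A key column is *heavy* at $z$ if $z_j\ge\delta$ whenever $v_j>0$.

Suppose that $W^i$ has full row rank and that the extreme points of $Y^i$ are nondegenerate. The support of a key column is then a feasible basis of $W^i$ made of variables that are basic at $z$. It can serve as the block subbasis, and replacements are exactly the occasions on which this subbasis changes. For a degenerate block, we count changes of the extreme point only.

We let a key column be replaced as a whole, because the single exchange used in [2] need not produce an extreme point. Consider, before scaling, the block

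$$y_1+y_3=2,\qquad y_2+y_4=2,\qquad y_1+y_2+y_5=3,$$

with subbasis $\{3,4,5\}$ and linking row $y_1=y_2$. The variable $y_5$ reaches zero at $y_1=y_2=3/2$. Exchanging it for either $y_1$ or $y_2$ gives an infeasible subbasis.

The following strategy maintains a penalty vector $a\ge0$ on the block variables. It uses the probability

$$p=\frac{\delta}{32n}.$$

All random choices are independent, and ties are broken by any fixed rule.

#### Random Penalty Strategy (RPS)

1. Start at the given vertex $z$ with $a=0$. Choose a heavy key column for each block.

2. If $z$ is optimal, stop. Otherwise, among the edge directions $u$ at $z$ with $fu<0$, choose one that minimizes $au/(-fu)$. Move to the other end of this edge.

3. Treat in turn each block whose key column has been lost. Choose $j$ in the support of the old key column with $z_j=0$, and say that the replacement is *charged to* $j$. Install a heavy key column. Then *raise* $a_j$ with probability one if $a_j=0$, and with probability $p$ if $a_j>0$. A raise adds to $a_j$ a number drawn uniformly from $(0,1)$. When all such blocks have been treated, go to Step 2.

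The edge in Step 2 is bounded because the optimum is finite. Each move strictly decreases $fz$, so RPS always ends at an optimum.

At a nondegenerate vertex, Step 2 is a ratio test between the reduced costs of $a$ and $f$. At a degenerate vertex, finding the edge may take degenerate pivots, which change neither $z$ nor the key columns.

The choice of strategy matters even for one block. In the $N$-dimensional cube of Klee and Minty [12], take the constraint $0\le u_1\le1$ as the block and all other constraints as linking rows. The improving path through all $2^N$ vertices changes $u_1$ at every second step, and so makes $2^{N-1}$ replacements. Here $n=2$ and $\kappa\le2$, so the bound below for RPS is a constant.

## III. Main Results

We first check that the key columns required in Steps 1 and 3 exist.

**Lemma 1.** At every vertex of $P$, every block has a heavy key column.

*Proof:* Let $F$ be the face of $Y^i$ that contains $y^i$ in its relative interior. If $\dim F>m_0$, there is a nonzero direction $u$ parallel to $F$ with $T^iu=0$. Replacing $y^i$ by $y^i\pm\epsilon u$ preserves feasibility for small $\epsilon$, which is impossible at a vertex of $P$. Hence $\dim F\le r$.

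By Carathéodory's theorem, $y^i$ is a convex combination of at most $r+1$ extreme points of $Y^i$. One of largest weight, $v$, satisfies $y^i\ge v/(r+1)$. It is therefore heavy. ■

Call $z\in P$ *efficient for* $a$ if $az\le az'$ for every $z'\in P$ with $fz'\le fz$. The next lemma shows that RPS keeps this property when the penalty changes.

**Lemma 2.** Throughout RPS, the current vertex is efficient for the current penalty. The value $az$ never decreases, and it is at most the number of raises made so far.

*Proof:* We show that $z$ always minimizes $(a+\lambda f)z$ over $P$ for some $\lambda\ge0$. This implies efficiency. It holds initially with $\lambda=0$.

Suppose it holds before Step 2, and let $\lambda'$ be the minimum ratio found there. Every edge direction $u$ at $z$ satisfies $(a+\lambda f)u\ge0$, so $\lambda'\ge\lambda$. The inequality $(a+\lambda'f)u\ge0$ follows from the definition of $\lambda'$ if $fu<0$, and from $\lambda'\ge\lambda$ if $fu\ge0$. Equality holds on the chosen edge. Both ends of that edge therefore minimize $a+\lambda'f$, and along it $au=-\lambda'fu\ge0$.

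A raise of $a_j$ is made only when $z_j=0$. It leaves the penalty of $z$ unchanged and lowers the penalty of no feasible point, so $z$ remains a minimizer.

Finally, $az\le\sum_ja_j$, and each raise adds less than one to this sum. ■

We next measure how often a variable can leave zero and return while the penalty is fixed. For $a\ge0$, an index $j$ and an integer $m\ge0$, let $D_{j,m}(a)$ be the largest $L$ for which there are vertices

$$w^0,\ z^1,\ w^1,\ \dots,\ z^L,\ w^L \tag{3}$$

of $P$, all efficient for $a$ and with strictly decreasing values of $f$, such that

$$w^\ell_j=0,\qquad m\le aw^\ell<m+1,\qquad z^\ell_j\ge\delta$$

for all applicable $\ell$. Set $D_{j,m}(a)=0$ if there is no such sequence. This function is measurable, since each vertex is efficient on a closed set of penalties. It may be large at particular penalties, but its integral in the $j$th coordinate is small.

**Lemma 3.** If $a\ge0$ and $a_j=0$, then

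$$\int_0^\infty D_{j,m}(a+\xi e_j)\,d\xi\le\frac1\delta .$$

*Proof:* Let $t_1>t_2>\dots>t_V$ be the values of $f$ at the vertices of $P$. Define

$$
\begin{aligned}
g_0(\alpha)&=\min\{az\mid z\in P,\ fz\le t_\alpha,\ z_j=0\},\\
g_1(\alpha)&=\min\{az\mid z\in P,\ fz\le t_\alpha,\ z_j=\delta\},
\end{aligned}
$$

with the value $+\infty$ for an empty set. Both functions are nondecreasing in $\alpha$. Hence

$$I=\{\alpha\mid m\le g_0(\alpha)<m+1,\ g_1(\alpha)<\infty\}$$

is a set of consecutive integers. For $\alpha\in I$, put $\theta_\alpha=(g_0(\alpha)-g_1(\alpha))/\delta$. Since $g_1$ is nondecreasing,

$$
\sum_{\alpha,\alpha+1\in I}(\theta_{\alpha+1}-\theta_\alpha)^+
\le\frac1\delta\sum_{\alpha,\alpha+1\in I}\bigl(g_0(\alpha+1)-g_0(\alpha)\bigr)\le\frac1\delta .
\tag{4}
$$

None of these quantities depends on $\xi$.

Now fix $\xi\ge0$, a sequence (3) for the penalty $a'=a+\xi e_j$, and $1\le\ell\le L$. Define $\alpha<\beta<\gamma$ by

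$$t_\alpha=fw^{\ell-1},\qquad t_\beta=fz^\ell,\qquad t_\gamma=fw^\ell .$$

The penalties $a$ and $a'$ agree where $z_j=0$. Efficiency therefore gives $g_0(\alpha)=a'w^{\ell-1}$ and $g_0(\gamma)=a'w^\ell$. By monotonicity, both $g_0(\alpha)$ and $g_0(\beta)$ lie in $[m,m+1)$.

Let $w$ attain $g_0(\beta)$. Since $z^\ell$ is efficient, $a'z^\ell\le a'w=g_0(\beta)$. The segment from $w$ to $z^\ell$ thus contains a point $\bar z$ with

$$\bar z_j=\delta,\qquad f\bar z\le t_\beta,\qquad a'\bar z\le g_0(\beta).$$

It follows that $g_1(\beta)+\xi\delta\le g_0(\beta)$. In particular, $\alpha,\beta\in I$ and $\theta_\beta\ge\xi$. The efficiency of $w^{\ell-1}$ gives $g_0(\alpha)\le g_1(\alpha)+\xi\delta$, that is, $\theta_\alpha\le\xi$.

Some index $\alpha'$ with $\alpha\le\alpha'<\beta$ must then satisfy $\theta_{\alpha'}\le\xi\le\theta_{\alpha'+1}$. The ranges $[\alpha,\beta)$ for different $\ell$ are disjoint, so

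$$D_{j,m}(a+\xi e_j)\le\#\{\alpha\mid \alpha,\alpha+1\in I,\ \theta_\alpha\le\xi\le\theta_{\alpha+1}\}.$$

Integrating in $\xi$ and applying (4) completes the proof. ■

Lemma 3 cannot be applied directly to the penalty used by RPS. Its components are not independent, because their values determine which component is raised next. We instead bound the density of the whole penalty vector. This bound decreases geometrically with the number of raises, while the volume available to the vector grows only polynomially in that number.

**Lemma 4.** Let $S$ be the total number of raises made by RPS. For every integer $s\ge1$,

$$\Pr(S\ge s)\le 2^{-s}(1+16s)^n .$$

*Proof:* The *level* of a raise or a replacement is the value of $\lfloor az\rfloor$ when it is made. By Lemma 2, the levels of the first $s$ raises form a nondecreasing sequence in $\{0,\dots,s-1\}$. There are at most $4^s$ such sequences. Fix one, $m_1,\dots,m_s$.

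For $0\le t\le s$ and a Borel set $B$, let $\nu_t(B)$ be the probability that at least $t$ raises occur, that the first $t$ have levels $m_1,\dots,m_t$, and that the penalty after the $t$th lies in $B$.

Give $[0,\infty)$ the sum of Lebesgue measure and a unit mass at zero, and let $\mu$ be the product of $n$ copies of this measure. Let $N(a)$ be the number of positive components of $a$. We claim that

$$
\nu_t(B)\le\int_B F_t(N(a))\,d\mu(a),\qquad\text{where } F_t(N)=8^{-t}\,16^N N! .
\tag{5}
$$

This holds for $t=0$, since $\nu_0$ is the unit mass at the origin.

Assume (5) for some $t<s$, and write $m=m_{t+1}$. Condition on the history through the $t$th raise, and let $a$ be the penalty at that time. We bound the probability that a next raise occurs, has level $m$, and is made to $a_j$.

Consider the replacements of level $m$ charged to $j$ while the penalty is $a$, including any that causes the next raise. Let them occur at $w^0,\dots,w^L$. For $\ell\ge1$, the key column discarded at $w^\ell$ was installed at a vertex $z^\ell$ visited no earlier than $w^{\ell-1}$, since the same block had a replacement there. That key column was heavy at $z^\ell$ and has $j$ in its support. Hence $z^\ell_j\ge\delta$, and $z^\ell$ lies strictly between $w^{\ell-1}$ and $w^\ell$ on the path. By Lemma 2, these vertices form a sequence (3). There are therefore at most $1+D_{j,m}(a)$ such replacements.

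It follows that the conditional probability in question is at most

$$
Q_j(a)=\begin{cases}1,& a_j=0,\\ p\,(1+D_{j,m}(a)),& a_j>0.\end{cases}
$$

The amount added is uniform and independent of the past, so

$$
\nu_{t+1}(B)\le\sum_{j=1}^n\int F_t(N(a))\,Q_j(a)\int_0^1 \mathbf 1_B(a+\xi e_j)\,d\xi\,d\mu(a).
\tag{6}
$$

Fix a point $a'$ with $N$ positive components, and let $a'[j,\xi]$ denote $a'$ with its $j$th component replaced by $\xi$. In (6), separate the cases $a_j=0$ and $a_j>0$ and apply Fubini's theorem. The right side has a density with respect to $\mu$ whose value at $a'$ is at most

$$
\sum_{j:\,a'_j>0}\left[F_t(N-1)+p\,F_t(N)\int_{(a'_j-1)^+}^{a'_j}\bigl(1+D_{j,m}(a'[j,\xi])\bigr)\,d\xi\right].
$$

This is zero if $N=0$. Otherwise, by Lemma 3 and $\delta\le1$, it is at most

$$
NF_t(N-1)+np\left(1+\frac1\delta\right)F_t(N)\le\frac{F_t(N)}{16}+\frac{F_t(N)}{16}=F_{t+1}(N).
$$

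This proves (5).

After $s$ raises, $\sum_j a_j\le s$. The part of this simplex with exactly $N$ positive components has $\mu$-measure $\binom nN s^N/N!$. The total mass of $\nu_s$ is thus at most

$$8^{-s}\sum_{N=0}^n\binom nN(16s)^N=8^{-s}(1+16s)^n .$$

Summing over the at most $4^s$ sequences of levels gives the result. ■

The main result now follows.

**Theorem 1.** Suppose that the blocks of (1) are bounded and that its optimum is finite. From any vertex of $P$, RPS follows a strictly improving edge path to an optimum. The expected number of key column replacements is at most

$$128\,\kappa\, n^2\ln(64n).$$

*Proof:* Let $M=n\ln(64n)$. Applying $\ln u\le u-1$ to $u=(1+16s)/(64n)$ gives

$$n\ln(1+16s)\le M+\frac s4 .$$

Since $\ln2-1/4>2/5$, Lemma 4 yields $\Pr(S\ge s)\le e^{M-2s/5}$. Hence

$$E[S]\le\int_0^\infty\min\{1,e^{M-2s/5}\}\,ds=\frac52(M+1)\le4M .$$

Let $K$ be the number of replacements. Given the past, each replacement causes a raise with probability at least $p$, so $E[S]\ge pE[K]$. Therefore $E[K]\le4M/p=128\kappa n^2\ln(64n)$. ■

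Two special cases follow from (2). If all blocks have 0–1 extreme points, then $\kappa\le n$ and the bound is $O(n^3\log n)$. This covers generalized upper bounds, assignments, and unit flows in acyclic networks. If the blocks are simple bounds on $k$ variables, then $n=2k$ and $\kappa\le2$. The expected total number of passages of these variables from one bound to the other is then $O(k^2\log k)$.

A factor of $n$ can be saved, up to logarithms, if the path need not improve the objective. The proof writes a target point as an affine combination of the current vertex and its neighbors, in which only the current vertex may have negative weight. This is the form of combination that [2] uses within a block. We apply it to $P$ and turn the weights into transition probabilities. The first step is to find a target near which no block variable changes much.

**Lemma 5.** Let $P$ be bounded, and let $\eta=\delta^2/(32n^2)$. There is an $a\in[0,1]^n$ such that every block variable varies by less than $\delta$ on

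$$C=\{z\in P\mid az\le\min_{z'\in P}az'+\eta\}.$$

*Proof:* Choose $a$ uniformly, and put $\tau=\delta/(4n)$, so that $2\eta/\tau=\tau$. Fix $j$ and all components of $a$ other than $a_j$. Let $\phi(\xi)$ be the minimum of $az$ over $P$ when $a_j=\xi$, and let

$$\psi(\xi)=\frac{\phi(\xi)-\phi(\xi-\tau)}{\tau}.$$

Since $0\le z_j\le1$ on $P$, we have $0\le\psi\le1$.

For $z\in C$, we have $\phi(a_j\pm\tau)\le\phi(a_j)+\eta\pm\tau z_j$, and so

$$\psi(a_j+\tau)-\eta/\tau\le z_j\le\psi(a_j)+\eta/\tau .$$

The expected length of this interval is

$$\int_0^\tau\psi(\xi)\,d\xi-\int_1^{1+\tau}\psi(\xi)\,d\xi+\tau\le2\tau .$$

The expected sum of the $n$ lengths is therefore at most $\delta/2$. For some $a$, all of them are less than $\delta$. ■

**Theorem 2.** Suppose that the blocks and $P$ are bounded. Any two vertices of $P$ are joined by an edge path, not necessarily improving, on which the use of heavy key columns leads to at most

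$$27\,\kappa\, n\ln(4\kappa n)$$

replacements.

*Proof:* Along a walk, call a vertex *low* for $j$ if $z_j=0$ and *high* for $j$ if $z_j\ge\delta$. Ignore the other vertices, and let $X_j$ be the number of changes between low and high. If key columns are heavy when installed, at most $X_j$ replacements are charged to $j$. Reversing a walk leaves $X_j$ unchanged, deleting a loop does not increase it, and joining two walks adds at most one to the sum of their counts.

Take $a$, $\eta$ and $C$ from Lemma 5, and let $z^*$ be a vertex minimizing $az$. For each vertex $z\notin C$, fix a representation

$$z^*-z=\sum_w\lambda_w(w-z),\qquad\lambda_w\ge0,$$

where $w$ runs over the neighbors of $z$. Put $\epsilon(z)=1/\sum_w\lambda_w$. Starting at a given vertex, move from $z$ to $w$ with probability $\epsilon(z)\lambda_w$, and stop on reaching $C$. The next vertex $z'$ satisfies

$$E[z'-z\mid z]=\epsilon(z)(z^*-z). \tag{7}$$

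Let $G(z)=az-az^*\in[0,n]$. For $z\notin C$, the inequality $\ln u\le u-1$ and (7) give

$$
E\left[\ln\frac{G(z')+\eta}{G(z)+\eta}\,\middle|\,z\right]\le-\frac{\epsilon(z)G(z)}{G(z)+\eta}\le-\frac{\epsilon(z)}2 .
$$

Let $H$ be the sum of $\epsilon(z)$ over the steps of the walk. Summing these inequalities, we obtain

$$E[H]\le2\ln(1+n/\eta)\le6\ln(4\kappa n). \tag{8}$$

Since $\epsilon$ takes finitely many positive values, the walk has finite expected length.

Let $U_j$ be the number of changes from low to high for $j$. Start a period when $z_j=0$ and no period is in progress, and end it when $z_j\ge\delta$. The increase of $z_j$ is at least $\delta$ over each completed period and is nonnegative over an unfinished one. By (7), the expected increase of $z_j$ in a step from $z$ is at most $\epsilon(z)$. Hence $\delta E[U_j]\le E[H]$.

As $X_j\le2U_j+1$, (8) shows that some walk from the given vertex to $C$ has

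$$\sum_jX_j\le n+12\kappa n\ln(4\kappa n).$$

Take such a walk from each of the two vertices. Their ends are joined by an edge walk within $C$, because every vertex has an edge path to $z^*$ on which $az$ does not increase. By Lemma 5, all $X_j$ are zero on this middle walk. Joining the three walks and deleting loops gives a path with

$$\sum_jX_j\le4n+24\kappa n\ln(4\kappa n)\le27\kappa n\ln(4\kappa n).\qquad ■$$

## IV. Conclusion

For $k$ bounded blocks taken from a fixed finite list, no choice of linking constraints can force the simplex method to make more than $O(k^2\log k)$ key column replacements. RPS attains this bound in expectation with one additional row of reduced costs. It also combines the two methods in the way suggested in [2]: pivots are made by factorization, and a lost key column can be replaced by the column of largest weight in a Dantzig-Wolfe representation of the current block solution.

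Theorem 1 relies on the fact that a key column is lost only when a variable reaches its bound, where its penalty can be raised without disturbing optimality. No similar bound holds for oscillations between two interior values, as the example in [4] shows.

Two gaps remain. With $k$ unlinked intervals, every path between opposite corners needs $k$ replacements. Theorem 2 is therefore tight up to a logarithm for such blocks, but we do not know where the worst case for improving paths lies between $k$ and $k^2\log k$. We also have not removed the factor $\kappa$. With one block and no linking rows, every edge causes a replacement, so a bound polynomial in $n$ alone would imply a polynomial bound on the monotone diameter of every polytope.

## References

[1] R. Beier and B. Vöcking, "Random knapsack in expected polynomial time," *Journal of Computer and System Sciences* 69 (2004) 306–329.

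[2] J. R. Birge, "A Dantzig-Wolfe decomposition variant equivalent to basis factorization," Department of Industrial and Operations Engineering, The University of Michigan, Technical Report 84-3 (Ann Arbor, 1984).

[3] A. E. Black, "Small shadows of lattice polytopes," *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms* (2023) 1669–1679.

[4] A. E. Black, "Monotone diameters of lattice polytopes," arXiv:2609.08647 (2026).

[5] A. E. Black and L. Xue, "Any proof of polynomial Hirsch must be completely incoherent," arXiv:2607.11628 (2026).

[6] G. B. Dantzig and R. M. Van Slyke, "Generalized upper bounding techniques," *Journal of Computer and System Sciences* 1 (1967) 213–226.

[7] J. L. Doob, *Stochastic Processes* (Wiley, New York, 1953).

[8] S. Gass and T. Saaty, "The computational algorithm for the parametric objective function," *Naval Research Logistics Quarterly* 2 (1955) 39–45.

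[9] G. Kalai and D. J. Kleitman, "A quasi-polynomial bound for the diameter of graphs of polyhedra," *Bulletin of the American Mathematical Society* 26 (1992) 315–316.

[10] J. A. Kelner and E. Nikolova, "On the hardness and smoothed complexity of quasi-concave minimization," *Proceedings of the 48th IEEE Symposium on Foundations of Computer Science* (2007).

[11] T. Kitahara and S. Mizuno, "A bound for the number of different basic solutions generated by the simplex method," *Mathematical Programming* 137 (2013) 579–586.

[12] V. Klee and G. J. Minty, "How good is the simplex algorithm?" in: O. Shisha, ed., *Inequalities III* (Academic Press, New York, 1972).

[13] R. A. Moser, "A constructive proof of the Lovász local lemma," *Proceedings of the 41st ACM Symposium on Theory of Computing* (2009) 343–350.

[14] K. Mulmuley, U. V. Vazirani and V. V. Vazirani, "Matching is as easy as matrix inversion," *Combinatorica* 7 (1987) 105–113.

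[15] C. Winkler, "Basis factorization for block-angular linear programs: unified theory of partitioning and decomposition using the simplex method," International Institute for Applied Systems Analysis, Research Report RR-74-22 (Laxenburg, 1974).
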